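# THE INSPECTION NUMBER GIVES THE CRITICAL TREATMENT CAPACITY OF A BOUNDED-DEGREE NETWORK EPIDEMIC, UP TO CONSTANTS AND AN ADDITIVE LOGARITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the absorbing continuous-time Markov decision process in which an SIS epidemic without spontaneous recovery, on a graph with $n$ vertices, is treated at a total rate of at most $r$. The criterion is the expected time to extinction. Let $s$ be the inspection number of the graph, a parameter defined by a deterministic search game. For graphs of bounded degree we prove the following dichotomy. If $r\le cs$, then every history-dependent policy needs expected time at least $e^{s/8}$ from full infection. If $r\ge C_\varepsilon(s+\log n)$, then a deterministic stationary policy needs expected time $O_\varepsilon(n^{1+\varepsilon}/r)$ from every state. On connected graphs of bounded degree, the critical capacity of the mean-field model is also of order $s$. The term $\log n$ cannot be replaced by $o(\log n/\log\log n)$.

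*Keywords:* Absorbing CTMDP; total cost; SIS epidemic; drift condition; graph searching

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60K35; 92D30; 05C57

## 1. Introduction

Continuous-time Markov decision processes (CTMDPs) with an absorbing set and total cost criteria describe systems that are controlled until some task is finished. Guo, Vykertas, and Zhang [9] developed their optimality theory under a drift condition that forces absorption at an exponential rate $\rho$. Their motivating application is the elimination of an epidemic, and in their birth-and-death example the drift comes from assuming that deaths outpace births.

When the population has a contact structure and treatment is scarce, the main question is whether a useful drift can be created at all. Any positive treatment capacity eventually ends a finite epidemic, but the time and the total cost may be exponentially large. Drakopoulos, Ozdaglar, and Tsitsiklis [7] set the goal of finding criteria that separate slow from fast extinction on a given network. They achieved it for bounded-degree graphs whose cutwidth is proportional to the number $n$ of vertices.

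We give such a criterion for *all* graphs of bounded degree, up to constant factors and an additive term $\log n$. It uses a deterministic game. All vertices start contaminated. In each round contamination spreads by one edge, and then $k$ vertices are cleaned. The least $k$ with which the whole graph can be cleaned, in any number of rounds, is the *inspection number* $s$ of Bernshteyn and Lee [2]. With $D$ a bound on the degrees and $r$ the capacity, our results are as follows.

Firstly, if $r\le s/(32\log 4D)$, then the expected extinction time from full infection is at least $e^{s/8}$ under every policy (Theorem 1).

Secondly, if $d\ge1$ is an integer and $r\ge 240dD\max\{s,\lceil\log n\rceil\}$, then a deterministic stationary policy achieves expected time at most $600d^2n^{1+1/d}/r$ (Theorem 3). One consequence does not mention $s$: if a capacity $r\ge\log n$ achieves expected time below $e^r$ from full infection, then a multiple of $r$ depending only on $D$ achieves time $n^2$ (Corollary 1).

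Thirdly, the same threshold governs the best drift rate $\rho$ (Corollary 2). If there are no isolated vertices, it also decides whether the mean-field equations can be steered to zero (Theorem 4). Below the logarithmic scale the stochastic and mean-field thresholds can have different orders (Proposition 3).

The closest earlier results are stated in terms of the cutwidth $W$. By [6], a capacity $r\ge\max\{4W,16D\log_2n\}$ gives expected time at most $26n/r$. By [7], if $W$ is proportional to $n$ and $r$ is a small multiple of $W$, then every policy takes exponential time. Expanders were treated in [4], and policies with a fixed priority order in [13]. The present results differ in three ways.

(i) Our two capacity bounds have the same order on each bounded-degree graph with $s\ge\log n$. In particular, this covers the range of sublinear cutwidth.

(ii) The lower bound does not look for a bottleneck. It extracts a winning deterministic strategy from a sample path of an arbitrary policy.

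(iii) Shortest strategies with exactly $s$ inspections per round can have superpolynomial length [1]. For the upper bound we therefore prove that $O(ds)$ inspections per round always permit length $O(d(n/s)^{1+1/d})$ (Theorem 2).

On the other hand, [6] gives linear time where it applies, and [7] also treats some partially infected initial states.

Several tools are borrowed. The uncrossing step in Lemma 3 is that of Bienstock and Seymour [3]. That a winning search must pass through sets with small boundary was observed in [2]. Following a deterministic plan and restarting after a large deviation is the idea of the policy in [6]. Exponentially weighted counts are a standard tool for the contact process [11].

Section 2 sets up the model. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats the threshold, the drift rate, and the mean-field model. Section 6 contains two examples, and Section 7 concludes.

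## 2. Description of the model

**Notation.** Throughout, $G=(V,E)$ is a simple undirected graph with $n\ge2$ vertices and degrees at most $D$, where $D\ge2$. We write $u\sim v$ for adjacency. For $Y\subseteq V$, the set $N[Y]$ consists of $Y$ and its neighbours, and $\partial Y:=N[Y]\setminus Y$. The subgraph induced by $U$ is $G[U]$. Logarithms are natural unless a base is shown.

### 2.1. The absorbing CTMDP

A state is the set $x\subseteq V$ of infected vertices, and $\varnothing$ is absorbing. For $r>0$, the action space is
$$A_r:=\Big\{a\in[0,\infty)^V:\ \sum_v a_v\le r\Big\}.$$
The only transitions are infections and cures, with rates
$$q(x\cup\{v\}\mid x,a)=|\{u\in x:u\sim v\}|\quad(v\notin x),\qquad q(x\setminus\{v\}\mid x,a)=a_v\quad(v\in x).$$
This is the model of [6], [7].

Policies $\pi$ are randomized and history-dependent, as in [9, Section 2]. Since the rates are affine in $a$, a policy acts only through its mean action, a predictable $A_r$-valued process $a(t)$. Let $\xi_t$ be the state process, $(\mathcal F_t)$ its filtration, and $\tau:=\inf\{t:\xi_t=\varnothing\}$. We study
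$$T(G,r):=\inf_\pi \mathrm E^\pi_V[\tau],$$
the optimal total cost for the cost rate $\mathbf 1_{\{x\ne\varnothing\}}$. Every initially infected vertex must be cured, so
$$\mathrm E_x^\pi[\tau]\ge |x|/r.\tag{1}$$

The processes used below are smooth between jumps. The *drift* of such a process is its time derivative plus the sum, over the possible jumps, of rate times increment. By the compensation formula, a nonnegative process with nonpositive drift is a supermartingale. We often use
$$1-e^{-y}\ge y/2,\qquad e^y-1\le(e-1)y\le2y\qquad(0\le y\le1).\tag{2}$$

### 2.2. Searches

**Definition 1.** A *$k$-search* of $G$ of length $\ell$ is a sequence $V=Y_0,Y_1,\dots,Y_\ell=\varnothing$ of subsets of $V$ such that
$$|N[Y_{j-1}]\setminus Y_j|\le k,\qquad j=1,\dots,\ell.$$
The *inspection number* $s=s(G)$ is the least $k$ for which a $k$-search exists.

This is the game described in the introduction. Cleaning $N[Y_{j-1}]\setminus Y_j$ in round $j$ keeps the contamination inside $Y_j$. Conversely, the contaminated sets of a winning strategy form a search. The sets $Y_j$ need not decrease. Clearly $1\le s\le n$.

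**Lemma 1.** *Let $(Y_j)$ be a $k$-search of $G$, let $i<i'$, and let $H$ be a subgraph with vertex set $U\subseteq Y_i\setminus Y_{i'}$. Then $(Y_j\cap U)_{i\le j\le i'}$ is a $k$-search of $H$. In particular, $s(H)\le s(G)$ for every subgraph $H$.*

*Proof.* The sequence starts at $U$ and ends at $\varnothing$. Moreover, $N_H[Y_{j-1}\cap U]\setminus(Y_j\cap U)\subseteq N[Y_{j-1}]\setminus Y_j$. ∎

## 3. Slow absorption below the threshold

A controller sees where the infection happens to be slow and can exploit this, which the deterministic searcher cannot do. To bound this advantage, we run a slower contamination process inside the epidemic and measure how close the healthy vertices come to it.

Put $\theta:=1/(2D)$. For $Y\subseteq x\subseteq V$ and $v\notin x$, define
$$g_Y(v):=\theta^{\operatorname{dist}(v,Y)-1}\in[0,1],\qquad \Phi(x,Y):=\sum_{v\notin x}g_Y(v),$$
with $g_Y(v)=0$ if no path joins $v$ to $Y$.

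**Lemma 2.** *For $Y\subseteq x\subseteq V$, the following assertions hold.*

(a) $\Phi(x,Y)\le2\sum_{u\in\partial x}g_Y(u)$.

(b) $\Phi(x\setminus\{v\},Y\setminus\{v\})\le\Phi(x,Y)+1$ *for $v\in x$.*

(c) $|N[Y]\setminus x|\le\Phi(x,Y)$ *and* $\Phi(x,N[Y]\cap x)\le2D\,\Phi(x,Y)$.

*Proof.* (a) Let $v\notin x$ with $g_Y(v)>0$. Follow a shortest path from $v$ to $Y$, and let $u$ be the last vertex before the path first enters $x$. Then $u\in\partial x$ and $g_Y(v)=\theta^{\operatorname{dist}(v,u)}g_Y(u)$. At most $D^i$ vertices lie at distance $i$ from $u$, and $\sum_{i\ge0}(D\theta)^i=2$.

(b) Shrinking $Y$ increases no existing term, and the one new term is at most 1.

(c) Each vertex of $N[Y]\setminus x$ contributes 1 to $\Phi(x,Y)$. The second inequality follows from $\operatorname{dist}(v,N[Y]\cap x)\ge\operatorname{dist}(v,Y)-1$. ∎

**Theorem 1.** *Let $K:=4\log 4D$, and suppose that $r\le s/(8K)$. Then $T(G,r)\ge e^{s/8}$. If, in addition, $s\ge12$, then every policy satisfies*
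$$\mathrm P_V^\pi(\tau>jK)\ge(1-2e^{-s/8})^j,\qquad j=0,1,\dots.\tag{3}$$

*Proof.* Fix a policy. We define random sets $Y_j\subseteq\xi_{jK}$, starting from $Y_0:=V$. Given $Y_j$, and for $jK\le t\le(j+1)K$, let $Z_t$ be the set of vertices of $N[Y_j]$ that are infected throughout $[jK,t]$. Let $Y_{j+1}$ be the value of $Z_t$ at the end of this interval.

Write $\Phi_j:=\Phi(\xi_{jK},Y_j)$, so that $\Phi_0=0$. Let $J_{j+1}$ be the number of cures in $(jK,(j+1)K]$. A vertex of $N[Y_j]\setminus Y_{j+1}$ is either healthy at time $jK$ or cured during this interval. Hence, by Lemma 2(c),
$$|N[Y_j]\setminus Y_{j+1}|\le\Phi_j+J_{j+1}.\tag{4}$$

We next bound $\Phi_{j+1}$. On $[jK,(j+1)K]$ put
$$\Psi_t:=\Phi(\xi_t,Z_t),\qquad\lambda(t):=e^{-((j+1)K-t)/4}\le1.$$
Each $u\in\partial\xi_t$ is infected at rate at least 1. Its infection leaves $Z_t$ unchanged and lowers $\Psi_t$ by $g_{Z_t}(u)$. Cures occur at rate at most $r$, and each raises $\Psi_t$ by at most 1, by Lemma 2(b). The drift of $e^{\lambda(t)\Psi_t}$, divided by its value, is therefore at most
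$$\frac{\lambda\Psi_t}{4}-\sum_{u\in\partial\xi_t}\big(1-e^{-\lambda g_{Z_t}(u)}\big)+r(e^\lambda-1)\le2r\lambda,$$
where we used (2) and Lemma 2(a).

The integral of $\lambda$ over the interval is at most 4. At its left endpoint $\lambda=1/(4D)$, and $\Psi\le2D\Phi_j$ by Lemma 2(c). Thus
$$\mathrm E[e^{\Phi_{j+1}}\mid\mathcal F_{jK}]\le e^{\Phi_j/2+8r}.\tag{5}$$
Since cures occur at rate at most $r$, we also have
$$\mathrm E[e^{J_{j+1}}\mid\mathcal F_{jK}]\le e^{2rK}.\tag{6}$$

Let $\Gamma_j$ be the event that $\Phi_i<s/2$ and $J_i<s/2$ for all $1\le i\le j$. Since $K>8$, we have $8r\le s/8$ and $2rK\le s/4$. By (5), (6), and Markov's inequality, on $\Gamma_j$,
$$\mathrm P(\Gamma_{j+1}^c\mid\mathcal F_{jK})\le e^{-s/8}+e^{-s/4}\le p:=2e^{-s/8}.$$

On $\Gamma_j$, (4) shows that each step of $Y_0,\dots,Y_j$ cleans fewer than $s$ vertices. By the definition of $s$, the set $Y_j$ is then nonempty, and so is $\xi_{jK}\supseteq Y_j$.

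For $s\ge12$ we have $p\le1/2$. This proves (3), and gives
$$\mathrm E_V^\pi[\tau]\ge K\sum_{j\ge1}(1-p)^j\ge \frac K{2p}\ge e^{s/8}.$$
For $s\le11$, (1) gives $\mathrm E_V^\pi[\tau]\ge s/r\ge8K>e^{s/8}$. ∎

We end this section by comparing $s$ with the treewidth $\operatorname{tw}$, the pathwidth $\operatorname{pw}$, and the cutwidth $W$. The last of these is the minimum, over vertex orderings, of the largest number of edges leaving an initial segment.

**Proposition 1.** *We have $\operatorname{tw}/15\le s\le\operatorname{pw}+1\le W+1$. Moreover, $W\le iDs+(2/3)^iDn$ for every integer $i\ge0$.*

*Proof.* The bound $s\le\operatorname{pw}+1$ is [2, Theorem 4.5], applied to each component, and $\operatorname{pw}\le W$ is standard.

Let $H$ be a subgraph with $m\ge2$ vertices. Take an $s$-search of $H$, and let $j$ be the last index with $|Y_j|\ge m/3$. Then $|N_H[Y_j]|<m/3+s$. A set $Y\subseteq Y_j$ of size $\lceil m/3\rceil$ therefore has fewer than $s$ boundary vertices in $H$. Removing them leaves two mutually nonadjacent parts, each of size at most $2m/3$. For $m=1$, remove the only vertex.

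Dvořák and Norin [8] proved that a graph all of whose subgraphs have such a separator of size at most $s$ has treewidth at most $15s$. For the last bound, list the separator first and then the two parts, and repeat inside each part to depth $i$. Each level adds at most $Ds$ edges to any cut. ∎

In particular, for bounded degree, cutwidth proportional to $n$ forces $s$ to be proportional to $n$. So Theorem 1 contains the lower bound of [7] for the fully infected initial state.

The parameter $s$ is equivalent to none of these widths. There are trees with arbitrarily large $s$, and trees with $s\le3$ and arbitrarily large pathwidth [2].

## 4. Fast absorption above the threshold

### 4.1. Existence of short searches

The definition of $s$ places no bound on the length of a search. We show that a constant factor more inspections makes the length almost linear. No degree bound is used in this subsection.

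**Lemma 3.** *Let $H$ be a graph with $m\ge1$ vertices and $s(H)\le k$. There is a chain $V(H)=X_0\supseteq X_1\supseteq\dots\supseteq X_p=\varnothing$ with $p\le1+2m/k$ such that*

(a) *$|\partial X_i|\le2k$ for every $i$, with boundaries taken in $H$;*

(b) *each graph $H[X_{i-1}\setminus X_i]$ has a $k$-search of length at most $1+m/k$.*

*Proof.* Let $\mathcal U$ be the family of sets $U$ for which $H[U]$ has a $k$-search of length at most $1+m/k$. It contains every set of size at most $k$. By Lemma 1, it is closed under taking subsets.

Call a sequence $V(H)=X_0,X_1,\dots,X_p=\varnothing$, not necessarily nested, *admissible* if (a) holds and $X_{i-1}\setminus X_i\in\mathcal U$ for all $i$.

We first show that an admissible sequence exists. Take a $k$-search $(Y_j)$ of $H$, and call $j$ *light* if $|\partial Y_j|\le2k$. The first and last indices are light. If $j$ is not light, then
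$$|Y_{j+1}|\ge|Y_j|+|\partial Y_j|-k>|Y_j|+k.$$
So consecutive light indices $j<j'$ satisfy $j'-j\le1+m/k$, and $Y_j\setminus Y_{j'}\in\mathcal U$ by Lemma 1. The sets with light indices thus form an admissible sequence.

Among admissible sequences of this length, choose one that minimizes $\sum_i|\partial X_i|$ and, subject to that, $\sum_i|X_i|$. We claim that it is nested. It suffices to prove $X_{i+1}\subseteq X_i$ for $1\le i\le p-2$.

Replacing $X_i$ by $X_i\cup X_{i+1}$ enlarges none of the differences $X_{l-1}\setminus X_l$. Neither does replacing $X_{i+1}$ by $X_i\cap X_{i+1}$. Minimality, applied to the first replacement, gives $|\partial(X_i\cup X_{i+1})|\ge|\partial X_i|$. The function $|\partial X|=|N[X]|-|X|$ is submodular, so
$$|\partial(X_i\cap X_{i+1})|\le|\partial X_{i+1}|.$$
The second replacement is therefore admissible, and minimality forces $X_i\cap X_{i+1}=X_{i+1}$.

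Finally, take a shortest nested admissible sequence. Any two consecutive differences contain more than $k$ vertices in total, since otherwise the set between them could be deleted. Hence $p\le1+2m/k$. ∎

**Lemma 4.** *Let $(X_i)$ be a chain as in Lemma 3. If each $H[X_{i-1}\setminus X_i]$ has a $k'$-search of length $\ell_i$, then $H$ has a $(k'+4k)$-search of length $\sum_i\ell_i$.*

*Proof.* Let $(Z_j)$ be the given search of $H[U]$, where $U=X_{i-1}\setminus X_i$. The sets $X_i\cup Z_j$ lead from $X_{i-1}$ to $X_i$, and
$$N_H[X_i\cup Z_{j-1}]\setminus(X_i\cup Z_j)\subseteq\partial X_i\cup\partial X_{i-1}\cup\big(N_{H[U]}[Z_{j-1}]\setminus Z_j\big).$$
Concatenate these sequences over $i$. ∎

**Theorem 2.** *Let $k$ and $d$ be integers with $s(G)\le k\le n$ and $d\ge1$. Then $G$ has a $(4d+1)k$-search of length at most $5d(n/k)^{1+1/d}$.*

*Proof.* If $k=n$, one step suffices. Otherwise put $\Lambda:=(n/k)^{1/d}>1$. We prove the following claim by induction on $i=0,\dots,d$: every induced subgraph $H$ with $m$ vertices, where $k<m\le k\Lambda^i$, has a $(4i+1)k$-search of length at most $(2\Lambda+3i)m/k$.

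For $i=0$ the claim is vacuous. For $i\ge1$, apply Lemma 3 to $H$, and consider a difference of the chain with $u$ vertices.

- If $u\le k$, it has a $k$-search of length 1. There are at most $p\le3m/k$ such differences.
- If $k<u\le k\Lambda^{i-1}$, it has a $(4i-3)k$-search of length at most $(2\Lambda+3i-3)u/k$, by induction.
- If $u>k\Lambda^{i-1}$, Lemma 3(b) gives a $k$-search of length at most $2m/k\le2\Lambda^i\le2\Lambda u/k$.

These lengths sum to at most $(2\Lambda+3i)m/k$, and Lemma 4 completes the induction. Now take $i=d$ and $H=G$, and use $2\Lambda+3d\le5d\Lambda$. ∎

### 4.2. From searches to stationary policies

The epidemic can outrun the deterministic contamination, so a policy that follows a search must also remove stray infections. We weight infected vertices by their closeness to the cleaned region.

Consider the random walk that moves to each neighbour of its current position with probability $1/(2D)$ and is killed otherwise. Let $z_B(u)$ be the probability that the walk started at $u$ ever visits $B$. Thus $z_B=1$ on $B$, and $z_B\le1/2$ off $B$.

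Given a $k$-search $(Y_j)$, put
$$z_j:=z_{V\setminus Y_j},\qquad F_j(y):=\sum_u z_j(u)y_u\quad\text{for }y\in[0,1]^V.$$
We identify sets with their indicator vectors. Note that $F_0=0$.

**Lemma 5.** *For $y\in[0,1]^V$ and $j\ge1$, the following assertions hold.*

(a) $\sum_vz_j(v)\sum_{u\sim v}y_u\le2D\,F_j(y)$.

(b) *If $y$ vanishes outside $Y_{j-1}$, then $F_j(y)\le\frac12F_{j-1}(y)+2k$.*

*Proof.* (a) For every $B$ and $u$, we have $\sum_{v\sim u}z_B(v)\le2Dz_B(u)$. This is an equality for $u\notin B$ and is obvious for $u\in B$. Multiply by $y_u$ and sum.

(b) Put $B:=V\setminus N[Y_{j-1}]$ and $R:=N[Y_{j-1}]\setminus Y_j$. Since $V\setminus Y_j\subseteq B\cup R$, we have $z_j\le z_B+z_R$.

A walk from $u\in Y_{j-1}$ must leave $Y_{j-1}$ to reach $B$. When it first does so, it is in $\partial Y_{j-1}$, and hence outside $B$. Therefore $z_B(u)\le z_{j-1}(u)/2$.

The transition matrix of the walk is symmetric with row sums at most $1/2$. Hence $\sum_uz_R(u)\le|R|\sum_{i\ge0}2^{-i}\le2k$. ∎

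**Lemma 6.** *Suppose that $G$ has a $k$-search of length $\ell$. Let $M\ge\max\{8k,4\log2\ell\}$ and $r\ge6DM$. Then there is a policy $\pi$, which until absorption always gives the whole capacity to one infected vertex, such that $\mathrm E_x^\pi[\tau]\le3\ell M/r$ for every $x$.*

*Proof.* The policy makes successive attempts, each consisting of phases $j=1,\dots,\ell$. During phase $j$ it treats, at rate $r$, the first infected vertex outside $Y_j$ in a fixed ordering of $V$.

The phase ends as soon as $F_j(\xi_t)>M$ or $\xi_t\subseteq Y_j$, possibly immediately. If $F_j(\xi_t)>M$, the attempt fails and a new one starts from phase 1. Otherwise the next phase begins. Completion of phase $\ell$ means extinction.

At the start of phase $j$, the state $x$ satisfies $x\subseteq Y_{j-1}$ and $F_{j-1}(x)\le M$. For $j=1$ this holds for every state. By Lemma 5(b),
$$F_j(x)\le M/2+2k\le3M/4.$$

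During the phase, cures occur at rate $r$, and each lowers $F_j$ by exactly 1. Each infection raises $F_j$ by at most 1. By Lemma 5(a), infections contribute at most $2DM\le r/3$ to its drift. So the drift of $F_j(\xi_t)$ is at most $-2r/3$, and the conditional expected duration of the phase is at most $9M/(8r)$.

By (2), the drift of $e^{F_j(\xi_t)}$ during the phase, divided by its value, is at most
$$(e-1)r/3-(1-e^{-1})r<0.$$
By optional stopping, the phase fails with conditional probability at most $e^{-M/4}\le1/(2\ell)$.

Thus, whatever the past, an attempt succeeds with probability at least $1/2$ and has expected duration at most $9\ell M/(8r)$. Summing over attempts gives $\mathrm E_x^\pi[\tau]\le9\ell M/(4r)$. ∎

**Theorem 3.** *Let $k:=\max\{s,\lceil\log n\rceil\}$, let $d\ge1$ be an integer, and suppose that $r\ge240dDk$. Then there is a deterministic stationary policy $\varphi$ such that*
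$$\max_x\mathrm E_x^\varphi[\tau]\le\overline T:=600d^2\,\frac nr\Big(\frac nk\Big)^{1/d}.\tag{7}$$

*Proof.* Since $k\le n$, Theorem 2 gives a $5dk$-search of length $\ell\le5d(n/k)^{1+1/d}\le5dn^2$. Take $M:=40dk$. Then
$$4\log2\ell\le4\log10d+8\log n\le12d+8k\le M.$$
So Lemma 6 gives a history-dependent policy with expected extinction time at most $3\ell M/r\le\overline T$ from every state.

This policy belongs to the submodel whose actions at $x\neq\varnothing$ give rate $r$ to a single vertex of $x$. We use the following special case of [9, Theorem 1]. Suppose that a model has finitely many states and actions, and that there are $\rho>0$ and a function $w$, with $w(\varnothing)=0$ and $w\ge1$ elsewhere, such that
$$\sum_{x'}q(x'\mid x,a)w(x')\le-\rho w(x),\qquad x\ne\varnothing,\tag{8}$$
for all admissible $a$. Then one deterministic stationary policy is optimal from every state among all history-dependent policies.

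To verify (8) in the submodel, take $w(x):=\sum_{0\le i<|x|}\beta^i$ with $\beta:=r/(2r+2Dn)$. Then $w\le2$, and the left-hand side of (8) is at most
$$\beta^{|x|-1}(Dn\beta-r)\le-r\beta^{n-1}/2.$$
An optimal deterministic stationary policy of the submodel therefore exists, and it satisfies (7). ∎

## 5. Critical capacity, drift rates, and the mean-field formulation

Define the critical capacity by $r^*(G):=\inf\{r:T(G,r)\le n^2\}$.

**Corollary 1.** (a) *We have*
$$\frac{s-16\log n}{32\log4D}\le r^*(G)\le300D\max\{s,\lceil\log n\rceil\}.$$
*Thus $r^*(G)+\log n$ and $s+\log n$ agree up to factors depending only on $D$.*

(b) *If $r\ge\log n$ and $T(G,r)<e^r$, then $T(G,Cr)\le n^2$ for $C=9600D\log4D$.*

*Proof.* (a) For the lower bound we may assume that $s>16\log n$. Then $e^{s/8}>n^2$, and Theorem 1 applies. For the upper bound, Theorem 3 with $d=1$ gives $T(G,300Dk)\le n^2$.

(b) If $s>32r\log4D$, then Theorem 1 gives $T(G,r)\ge e^{s/8}\ge e^r$, a contradiction. Hence $k\le32r\log4D$, and so $Cr\ge300Dk$. ∎

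We now return to the drift condition of [9]. Let $\rho^*(G,r)$ be the supremum of those $\rho$ for which (8) holds with $a=\varphi(x)$, for some deterministic stationary $\varphi$ and some $w$ as in (8).

**Corollary 2.** *If $s\ge12$ and $r\le s/(32\log4D)$, then $\rho^*(G,r)\le e^{-s/8}$. Under the assumptions of Theorem 3, $\rho^*(G,r)\ge1/\overline T$.*

*Proof.* Inequality (8) implies $\mathrm P_V^\varphi(\tau>t)\le\mathrm E^\varphi_V[w(\xi_t)]\le w(V)e^{-\rho t}$. Comparison with (3) as $j\to\infty$ gives
$$\rho K\le-\log(1-2e^{-s/8})\le4e^{-s/8},$$
which proves the first assertion.

For the second, take the policy from Theorem 3 and put $w(x):=r\mathrm E_x^\varphi[\tau]$. By (1), $w\ge1$ off $\varnothing$. The left-hand side of (8) equals $-r$, which is at most $-w(x)/\overline T$. ∎

**Remark 1.** These bounds carry over to constrained total cost problems as in [9]. Suppose that all cost rates lie in $[1,b]$ before absorption and that the initial state is $V$. Under the assumptions of Theorem 1, no constraint level below $e^{s/8}$ is feasible. Under those of Theorem 3, one deterministic stationary policy keeps all the total costs at most $b\overline T$.

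Fluid approximations of absorbing controlled birth-and-death processes were studied in [12]. On a network, the natural counterpart is the mean-field system of [10], with recovery replaced by a treatment flow:
$$\dot y_v=(1-y_v)\sum_{u\sim v}y_u-a_v(t),\qquad y(t)\in[0,1]^V,\quad a(t)\in A_r.\tag{9}$$
Let $r_{\rm MF}(G)$ be the infimum of those $r$ for which some measurable control leads from $y=(1,\dots,1)$ to $y=0$ in finite time.

**Theorem 4.** *If $G$ has no isolated vertices, then*
$$\frac{s}{96(D+1)}\le r_{\rm MF}(G)\le88Ds.$$
*Consequently, $r_{\rm MF}(G)+\log n$ and $r^*(G)+\log n$ agree up to factors depending only on $D$.*

*Proof.* For the upper bound, take an $s$-search $(Y_j)$ and use phases of length $1/(4D)$. Let $y^0$ be the state at the start of phase $j$. During that phase set $a_v=0$ for $v\in Y_j$, and
$$a_v=(1-y_v)\sum_{u\sim v}y_u+4Dy_v^0\qquad\text{for }v\notin Y_j.$$
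The solution stays in $[0,1]^V$, and its coordinates outside $Y_j$ decrease linearly to zero. The last phase therefore ends at $y=0$.

By Lemma 5(a), $\frac{\mathrm d}{\mathrm dt}F_j(y)\le2DF_j(y)$. If $F_j(y^0)\le12s$, then $F_j(y)\le12e^{1/2}s\le20s$ throughout the phase. By Lemma 5(b), the next phase then starts with $F_{j+1}\le12s$. Initially $F_1\le2s$, so these bounds hold in every phase. Since $z_j=1$ outside $Y_j$,
$$\sum_va_v\le2DF_j(y)+4DF_j(y^0)\le88Ds.$$

For the lower bound, take a solution of (9) that reaches 0, and continue it with $a=0$. Put
$$Y_j:=\{v:y_v(12j)\ge1/2\},\qquad Q_j:=\Big\{v:\int_{12(j-1)}^{12j}a_v(t)\,\mathrm dt>\frac18\Big\}.$$
Then $Y_0=V$, the sets $Y_j$ are eventually empty, and $|Q_j|\le96r$. It suffices to show that $N[Y_{j-1}]\setminus Y_j\subseteq N[Q_j]$.

Let $v\in N[Y_{j-1}]\setminus N[Q_j]$. Since $v$ is not isolated, it belongs to an edge $\{u,u'\}$ with $u\in Y_{j-1}$. Neither endpoint is in $Q_j$. Hence $y_u\ge3/8$ throughout $[12(j-1),12j]$, and on that interval
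$$\frac{\mathrm d}{\mathrm dt}(1-y_{u'})\le-\tfrac38(1-y_{u'})+a_{u'}.$$
So $1-y_{u'}\le e^{-9/4}+1/8<1/2$ throughout the second half of the interval. The same argument with the endpoints exchanged, applied on that half, gives $1-y_u(12j)\le e^{-3}+1/8<1/2$. Both endpoints thus lie in $Y_j$, and so does $v$. ∎

## 6. Examples

We give two examples concerning the factor $D$ and the term $\log n$ in Theorem 3.

**Example 1.** Let $G$ be the complete graph on $n\ge3$ vertices. Here $D=n-1$. Also $s=n$, because $N[Y]=V$ for every nonempty $Y$.

**Proposition 2.** *In Example 1, $T(G,r)\ge n^{-2}2^{n/3-1}$ whenever $r\le n^2/9$.*

*Proof.* Put $m:=\lfloor2n/3\rfloor$. While $n/3\le|\xi_t|\le m$, the infection rate is at least $2n^2/9\ge2r$, so $2^{-|\xi_t|}$ has nonpositive drift. From size $m$, the probability of falling below $n/3$ before reaching $m+1$ is thus at most $2^{1-n/3}$. The expected number of visits to size $m$ is at least $2^{n/3-1}$ under any policy with $\tau<\infty$ almost surely. Each visit has conditional mean duration at least $n^{-2}$. ∎

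So the linear dependence on $D$ in Theorem 3 cannot be improved in general.

**Example 2.** Let $h\ge1$, $m:=2^h$, and $L:=\lceil e^{\sqrt m}\rceil$. Take a complete binary tree of height $h$, called the *core*. Extend each of its $m$ leaves to a path of $L$ vertices, called a *leg*; the leaf belongs to its leg. The resulting tree $G_h$ has degrees at most 3 and $n=mL+m-1$ vertices.

**Proposition 3.** *In Example 2, $s(G_h)\le h+2=O(\log\log n)$. Nevertheless, for all large $h$,*
$$r\le\frac{\log n}{50\log\log n}\quad\text{implies}\quad T(G_h,r)\ge\exp\Big(\frac{\log^2n}{400}\Big).$$

*Proof.* Go through the legs from left to right, taking as bags two consecutive vertices of a leg together with the $h$ strict ancestors of its leaf. This is a path decomposition of width $h+1$, so $s\le h+2$ by Proposition 1.

We have $\log n\sim\sqrt m$ and $h\sim2\log\log n/\log2$. It thus suffices to prove that $T(G_h,r)\ge e^{m/300}$ for $r\le\sqrt m/(16h)$ and large $h$.

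Fix a policy, and construct the process from independent Poisson clocks. Each ordered pair of adjacent vertices has an infection clock of rate 1. A further clock $J$ has rate $r$, and at each of its rings vertex $v$ is treated with probability $a_v(t)/r$.

Call a leg *mixed* if it has both infected and healthy vertices. In each leg $i$, select predictably an ordered pair of adjacent vertices that leads from an infected to a healthy vertex whenever the leg is mixed. Let $P_i$ count the rings of the selected clock. The $P_i$ have intensity 1 and no common jumps. By Watanabe's characterization [5], they are independent Poisson processes.

Suppose that the core is fully infected at some stopping time, which we take as time 0. We claim that, with conditional probability at least $1-4e^{-m/300}$, it is fully infected again at a stopping time at least $8h$ later.

*Step 1: three likely events.* Put $t_1:=28L$ and $b:=m/300$. Let $I(t)$ count infections, and let $\widehat I(t)$ be the integral of the infection rate. By (2), the processes $e^{t/2-P_i(t)}$, $e^{J(t)-2rt}$, and $e^{\widehat I(t)/2-I(t)}$ are supermartingales.

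Call leg $i$ *regular* if $1+P_i(t)\ge t/2$ for all $t$. This has probability at least $1-1/e$. By Hoeffding's inequality and the maximal inequality, outside an event of probability at most $e^{-m/30}+2e^{-b}$, the following all hold:

- at least $m/2$ legs are regular;
- $J(t)\le2rt+b$ for all $t$;
- $\widehat I(t_1)\le2I(t_1)+2b$.

We assume these in Steps 2 and 3.

*Step 2: many legs stay infected.* Suppose that a regular leg first becomes free of infection at time $\sigma\le t_1$. If it was fully infected at an earlier time, it has received at least $L$ cures. Otherwise it was mixed throughout $[0,\sigma)$ and has received at least $1+P_i(\sigma)$ cures. In both cases the number is at least $\max\{1,\sigma/28\}$.

Hence at most $2r+b$ regular legs have $\sigma\le1$. For $j\ge1$, at most
$$56\cdot2^{-j}J(2^j)\le112r+56\cdot2^{-j}b$$
of them have $2^{j-1}<\sigma\le2^j$. The total is at most
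$$57b+112r(\log_2t_1+2)=0.19m+O(m/h)\le m/4.$$
So at least $m/4$ legs contain infection throughout $[0,t_1]$.

*Step 3: the core often contains infection.* When the core is entirely healthy, those legs are all mixed, and the infection rate is at least $m/4$. Since $I(t_1)\le n+J(t_1)$ and $n\le2mL$,
$$\widehat I(t_1)\le4mL+4rt_1+4b\le5mL.$$
The core is therefore entirely healthy for at most $20L$ units of time in $[0,t_1]$. It contains infection for at least $8L$ units.

*Step 4: the core is reinfected.* Start a *trial* of duration $8h$ whenever the core contains infection and no trial is running. On the events of Step 1, at least $\lceil L/h\rceil$ trials start. A trial succeeds if the core is fully infected at its end.

For success it suffices that $J$ does not ring and that the infection clocks carry the infection from one initially infected core vertex to all the others. Paths in the core have at most $2h$ edges. A sum of $2h$ independent unit exponentials exceeds $8h$ with probability at most $4^he^{-4h}$. So each trial succeeds with conditional probability at least
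$$e^{-8rh}\big(1-2m\cdot4^he^{-4h}\big)\ge\frac1{2\sqrt L}.$$
The probability that $\lceil L/h\rceil$ trials start and all fail is at most $\exp(-\sqrt L/(2h))$. Together with Step 1, this proves the claim for large $h$.

Iterating the claim gives $\mathrm E_V^\pi[\tau]\ge8h(e^{m/300}/4-1)\ge e^{m/300}$. ∎

**Remark 2.** By Theorem 4, $r_{\rm MF}(G_h)=O(\log\log n)$, whereas $r^*(G_h)$ is at least of order $\log n/\log\log n$. Thus the additive logarithm in Theorem 3, Corollary 1, and Theorem 4 is optimal up to a factor $O(\log\log n)$.

## 7. Conclusion

For every graph of bounded degree, the capacity needed to eliminate the epidemic from full infection in polynomial expected time is the inspection number, up to constant factors and an additive term of order $\log n$. Below this threshold all policies need time exponential in $s$. Above it a deterministic stationary policy needs time $O_\varepsilon(n^{1+\varepsilon}/r)$. The same threshold governs the attainable drift rate and, in the absence of isolated vertices, the mean-field model.

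The constants in our two bounds do not match. The lower bound is proved only for the fully infected initial state and without spontaneous recovery. We also give no efficient algorithm for finding the policy; computing $s$ exactly is NP-hard for general graphs [1].
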